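# One Estimate, Used Twice: A Short Proof of the Geometric Spillover Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a model on a handful of examples can change its predictions on inputs that were meant to be left alone. Awasthi, Gupta, Kumar, and Vijayaraghavan call this *spillover*. They prove that lazy least-squares fine-tuning cannot avoid it when the *tangent-space overlap* is positive. Their proof imports a convergence theorem for lazy training, and then analyzes the length and direction of the final parameter update.

We give a short, self-contained proof of their theorem that compares outputs directly. It rests on one estimate for a single step of gradient descent, which holds in the same form for the fine-tuning outputs and for the rescaled population outputs. This estimate proves convergence, and its sum over the steps proves the spillover bound. The argument needs no additional hypothesis, gives explicit constants, and bounds the spillover at every iterate.

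## 1 Introduction

A pre-trained model is often adapted by a little further training on a few examples. The effects can reach well beyond those examples, weakening safety training or changing answers on unrelated topics (Qi et al., 2024; Betley et al., 2025). In *Local Edits, Global Spillover*, Awasthi et al. explain such effects geometrically. Their main result (Theorem 7 of that paper) is a lower bound on the off-target change of a general non-linear model.

For linear models the bound takes one line. Their proof for non-linear models, which is the only one we know, has five parts:

1. convergence and an upper bound on the parameter movement, adapted without proof from Telgarsky (2021, Theorem 8.1);
2. a lower bound on the parameter movement;
3. an upper bound on its component orthogonal to the fine-tuning tangent space;
4. a lower bound on its tangent component, and hence on the spillover of the linearized model;
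5. a remainder bound that transfers the conclusion to the non-linear model.

This suggests a question:

> *Can the estimate that makes fine-tuning converge also prove that it spills over?*

**Geometric Framework.** We work in the setting of Awasthi et al. The output gradients at the fine-tuning samples span a subspace of parameter space. The overlap is at least $\gamma_{\rm ov}$ if, to first order, a unit move in this subspace changes the population outputs by at least $\gamma_{\rm ov}$ in root mean square. The same move changes the fine-tuning outputs by at most $\sigma_{\max}$, the norm of their Jacobian.

**Main Result.** We show that this first-order comparison holds along the whole non-linear trajectory, up to a factor of two.

**Theorem 1** (Theorem 6, Informal)**.** *Under the hypotheses of Awasthi et al., at every iterate of gradient descent and at its limit,*

$$\text{root-mean-square change on the population}\ \ge\ \frac{\gamma_{\rm ov}}{2\sigma_{\max}}\times\text{norm of the change on the fine-tuning samples}.$$

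At the limit the samples are fitted exactly, and this becomes their theorem.

The proof comes from a reading of their smallness conditions. The standard convergence argument shows that each step changes the fine-tuning outputs almost as the initial Jacobian predicts (Du et al., 2019; Oymak and Soltanolkotabi, 2019). After the population outputs are multiplied by $\sigma_{\max}/\gamma_{\rm ov}$, the smallness conditions give *the same estimate, with the same error*, for the population. Summing over the steps, a single vector in the tangent space predicts both changes. We apply the overlap condition to that vector, so the parameter update never has to be projected or bounded from below.

**Summary of Contributions.**

- We replace the five parts above by one lemma, one induction, and one sum (Section 3). No result on lazy training is assumed.
- The same proof bounds the spillover at every iterate, so it also covers early stopping.

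The limiting bound and the framework (Section 2) are due to Awasthi et al. Appendix A credits the techniques we use.

## 2 A Geometric Framework

The model $f_\theta:\mathbb R^d\to\mathbb R^k$ is differentiable in its parameters $\theta\in\mathbb R^n$, with Jacobian $J_x(\theta)\in\mathbb R^{k\times n}$ at input $x$. Fine-tuning starts from $\theta_0$. Expectations are over inputs $x$ from an evaluation distribution $D_{\rm eval}$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a linear map, and the $L^2$ norm $(\mathbb E_x\|u(x)\|^2)^{1/2}$ of a function $u$.

**Fine-Tuning Tangent Space.** For samples $S=\{(x_i,y_i)\}_{i=1}^m$, stack the outputs, labels, and Jacobians into $F_S(\theta),y_S\in\mathbb R^{mk}$ and $J_S(\theta)\in\mathbb R^{mk\times n}$. Given a scale $\alpha>0$, gradient descent (GD) on $\frac12\|\alpha F_S(\theta)-y_S\|^2$ is the iteration

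$$\theta_{t+1}=\theta_t-\eta\alpha J_S(\theta_t)^\top r_t,\qquad r_t:=\alpha F_S(\theta_t)-y_S. \tag{1}$$

Put $J:=J_S(\theta_0)$. Its largest and $mk$-th singular values are $\sigma_{\max}$ and $\sigma_{\min}$.

**Definition 2** (Fine-Tuning Tangent Space)**.** *The fine-tuning tangent space is $\operatorname{Im}(J^\top)\subseteq\mathbb R^n$.*

**Spillover Loss.** Off-target change is measured in mean square.

**Definition 3** (Population Spillover Loss)**.** *For a parameter vector $\theta$,*

$$\operatorname{Spill}_{D_{\rm eval}}(\theta;\theta_0):=\tfrac12\,\mathbb E_x\|f_\theta(x)-f_{\theta_0}(x)\|^2 .$$

**Population Tangent Kernel and Overlap.** Let $K_{\rm eval}:=\mathbb E_x[J_x(\theta_0)^\top J_x(\theta_0)]$ and $\Lambda:=\|K_{\rm eval}\|^{1/2}$.

**Definition 4** (Tangent-Space Overlap)**.** *The overlap condition holds with parameter $\gamma_{\rm ov}$ if*

$$v^\top K_{\rm eval}\,v\ge\gamma_{\rm ov}^2\|v\|^2\qquad\text{for all }v\in\operatorname{Im}(J^\top). \tag{2}$$

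Condition (2) forces $\gamma_{\rm ov}\le\Lambda$. We take $\gamma_{\rm ov}>0$, since otherwise the spillover bound is trivial.

## 3 Main Result

**Intuition in the Linear Setting.** Suppose that $\alpha=1$ and the model is linear in $\theta$. Then $\theta_t-\theta_0$ equals $v_t=-\eta J^\top\sum_{s<t}r_s$, which lies in the tangent space. The fine-tuning outputs change by at most $\sigma_{\max}\|v_t\|$, and the population outputs change by at least $\gamma_{\rm ov}\|v_t\|$. Comparing the two gives the bound, as Awasthi et al. observe.

**Passing to the Non-Linear Setting.** In general $\theta_t-\theta_0$ leaves the tangent space. The vector $v_t$, formed from the residuals of the actual non-linear run, stays in it. We will show that $v_t$ still predicts both changes. The smoothness assumption is that of Awasthi et al.

**Assumption 5** (Local Smoothness)**.** *We have $\sigma_{\min}>0$, and every $\theta$ in the ball $\mathcal B(\theta_0,\rho_0)$ satisfies*

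$$\|J_S(\theta)-J\|\le\beta_S\|\theta-\theta_0\|, \tag{3}$$

$$\mathbb E_x\|J_x(\theta)-J_x(\theta_0)\|^2\le\beta^2\|\theta-\theta_0\|^2. \tag{4}$$

**Theorem 6** (Geometric Spillover Bound)**.** *Suppose that (2) and Assumption 5 hold, that $0<\eta\le1/(\alpha^2\sigma_{\max}^2)$, and that*

$$\frac{\|r_0\|}{\alpha}\le\frac1{45}\min\left\{\frac{\rho_0\sigma_{\min}^2}{\sigma_{\max}},\ \frac{\gamma_{\rm ov}\sigma_{\min}^4}{\Lambda\beta_S\sigma_{\max}^2},\ \frac{\gamma_{\rm ov}\sigma_{\min}^4}{\beta\sigma_{\max}^3}\right\}, \tag{5}$$

*where a term with zero denominator is read as $+\infty$. Then every iterate of (1) satisfies*

$$\operatorname{Spill}_{D_{\rm eval}}(\theta_t;\theta_0)\ge\frac18\left(\frac{\gamma_{\rm ov}\,\|F_S(\theta_t)-F_S(\theta_0)\|}{\sigma_{\max}}\right)^2. \tag{6}$$

*Moreover, the iterates converge to a point $\widehat\theta$, and*

$$\operatorname{Spill}_{D_{\rm eval}}(\widehat\theta;\theta_0)\ge\frac18\left(\frac{\gamma_{\rm ov}\|r_0\|}{\alpha\sigma_{\max}}\right)^2. \tag{7}$$

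The three terms in (5) are the first term of condition (7) of Awasthi et al. and the two terms of their condition (11). Theorem 6 therefore contains their Theorem 7, with $c=1/45$ and $c'=1/8$.

**Normalization.** Replacing $y_S$ by $y_S/\alpha$, $\eta$ by $\alpha^2\eta$, and $\alpha$ by $1$ preserves the iterates and divides the residuals by $\alpha$. So we assume $\alpha=1$. Define the rescaled population change and its initial Jacobian, both with values in $L^2$, by

$$g(\theta):=\frac{\sigma_{\max}}{\gamma_{\rm ov}}\,(f_\theta-f_{\theta_0}),\qquad (Gv)(x):=\frac{\sigma_{\max}}{\gamma_{\rm ov}}\,J_x(\theta_0)v .$$

Since $\|Gv\|^2=(\sigma_{\max}/\gamma_{\rm ov})^2\,v^\top K_{\rm eval}v$, we have $\|J\|\le\|G\|=\sigma_{\max}\Lambda/\gamma_{\rm ov}$, and (2) gives

$$\|Gv\|\ge\sigma_{\max}\|v\|\ge\|Jv\|\qquad\text{for all }v\in\operatorname{Im}(J^\top). \tag{8}$$

Set $\rho:=3\sigma_{\max}\|r_0\|/\sigma_{\min}^2$ and $\varepsilon:=\sigma_{\min}^2/(15\sigma_{\max})$, and let $B$ be the closed ball of radius $\rho$ about $\theta_0$. The three conditions in (5) now read

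$$\rho\le\frac{\rho_0}{15},\qquad \beta_S\rho\le\frac{\gamma_{\rm ov}}{\Lambda}\,\varepsilon,\qquad \frac{\sigma_{\max}}{\gamma_{\rm ov}}\,\beta\rho\le\varepsilon. \tag{9}$$

In particular $\beta_S\rho\le\varepsilon\le\sigma_{\max}$, so (3) gives $\|J_S(\theta)\|\le2\sigma_{\max}$ on $B$. Hence

$$\|\theta_{t+1}-\theta_t\|\le2\sigma_{\max}\,\eta\|r_t\|\qquad\text{whenever }\theta_t\in B. \tag{10}$$

**Lemma 7** (One Step of Fine-Tuning)**.** *In this notation, let $(h,H)$ be either $(F_S,J)$ or $(g,G)$. If $\theta_t,\theta_{t+1}\in B$, then*

$$\big\|h(\theta_{t+1})-h(\theta_t)+\eta HJ^\top r_t\big\|\le\tfrac15\,\sigma_{\min}^2\,\eta\|r_t\|.$$

*Proof.* By (3), (4), and (9), in both cases the Jacobian of $h$ is within $\varepsilon$ of $H$ throughout $B$. Integrating along a segment¹ gives

$$\|h(\theta')-h(\theta)-H(\theta'-\theta)\|\le\varepsilon\|\theta'-\theta\|\qquad\text{for all }\theta,\theta'\in B. \tag{11}$$

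By (1), the vector to be bounded equals

$$\big[h(\theta_{t+1})-h(\theta_t)-H(\theta_{t+1}-\theta_t)\big]\;-\;\eta H\big(J_S(\theta_t)-J\big)^\top r_t .$$

The first term has norm at most $2\varepsilon\sigma_{\max}\,\eta\|r_t\|$, by (10) and (11). The second has norm at most $\|G\|\,\beta_S\rho\,\eta\|r_t\|\le\varepsilon\sigma_{\max}\,\eta\|r_t\|$, by (3) and (9). Finally, $3\varepsilon\sigma_{\max}=\sigma_{\min}^2/5$. ∎

*Proof of Theorem 6.* Let $\ell_t:=\eta\sum_{s<t}\|r_s\|$. We show by induction that

$$\theta_t\in B\qquad\text{and}\qquad\|r_t\|+\tfrac45\sigma_{\min}^2\ell_t\le\|r_0\|. \tag{12}$$

This is clear for $t=0$. Suppose it holds up to time $t$. Since $\eta\sigma_{\min}^2\le1$, it implies $\frac45\sigma_{\min}^2\ell_{t+1}\le\|r_0\|$. Then (10) gives $\|\theta_{t+1}-\theta_0\|\le2\sigma_{\max}\ell_{t+1}\le\rho$, so $\theta_{t+1}\in B$. The eigenvalues of $I-\eta JJ^\top$ lie in $[0,1-\eta\sigma_{\min}^2]$, so Lemma 7 with $h=F_S$ yields

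$$\|r_{t+1}\|\le\|(I-\eta JJ^\top)r_t\|+\tfrac15\eta\sigma_{\min}^2\|r_t\|\le\big(1-\tfrac45\eta\sigma_{\min}^2\big)\|r_t\|. \tag{13}$$

This proves (12) at time $t+1$.

Now put $v_t:=-\eta J^\top\sum_{s<t}r_s\in\operatorname{Im}(J^\top)$ and $E_t:=\|F_S(\theta_t)-F_S(\theta_0)\|=\|r_t-r_0\|$. Sum Lemma 7 over the first $t$ steps and use (12). For both choices of $(h,H)$,

$$\|h(\theta_t)-h(\theta_0)-Hv_t\|\le\tfrac15\sigma_{\min}^2\ell_t\le\tfrac14\big(\|r_0\|-\|r_t\|\big)\le\tfrac14E_t .$$

Apply this for $g$, then apply (8), and then apply it for $F_S$:

$$\|g(\theta_t)\|\ \ge\ \|Gv_t\|-\tfrac14E_t\ \ge\ \|Jv_t\|-\tfrac14E_t\ \ge\ \tfrac12E_t .$$

This is (6), because $\operatorname{Spill}_{D_{\rm eval}}(\theta;\theta_0)=\frac12(\gamma_{\rm ov}/\sigma_{\max})^2\|g(\theta)\|^2$.

By (10) and (12) the step lengths are summable, so $\theta_t$ converges to some $\widehat\theta\in B$. By (13) we have $r_t\to0$, so $E_t\to\|r_0\|$. By (11) the map $g$ is continuous on $B$. Letting $t\to\infty$ in (6) proves (7). ∎

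¹ For $h=g$, apply the fundamental theorem of calculus at each $x$, and then Minkowski's integral inequality. Differentiability in $\theta$ suffices. By (3), (4), and Tonelli's theorem, the derivative along the segment is integrable at each $x_i$ and at almost every $x$. A function that is differentiable everywhere on a compact interval, with integrable derivative, obeys the fundamental theorem (Rudin, 1987, Theorem 7.21).

## 4 Conclusion and Limitations

The spillover bound follows from the estimate that proves convergence, applied a second time to the population outputs. The proof also shows, through (6), that stopping early does not escape the bound: at every iterate, the spillover is at least a fixed multiple of the squared edit made so far.

We have not optimized the constants. The factor $1/8$ cannot be raised above $1/2$, which is attained by $f_\theta(x)=\theta x$ with the single input $x_1=1$ and evaluation at $x=\gamma_{\rm ov}$. Like the original theorem, the result concerns full-batch GD on the squared loss in the lazy regime (5). It makes no claim about other losses, adaptive optimizers, or larger edits.

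## References

S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. In *NeurIPS*, 2019.

P. Awasthi, A. Gupta, R. Kumar, and A. Vijayaraghavan. Local edits, global spillover: Geometric limits of fine-tuning. Manuscript. URL https://users.cs.northwestern.edu/~aravindv/finetuning-spillover.pdf.

J. Betley, J. Cocola, D. Feng, J. Chua, A. Arditi, A. Sztyber-Betley, and O. Evans. Weird generalization and inductive backdoors: New ways to corrupt LLMs. *arXiv*, 2512.09742, 2025.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. In *AISTATS*, 2021.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. In *ICLR*, 2019.

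I. N. Hidekel and D. Raviv. Catastrophic forgetting is low-rank: A function-space theory for continual adaptation. *arXiv*, 2606.18024, 2026a.

I. N. Hidekel and D. Raviv. Tangent geometry structures fine-tuning forgetting. *arXiv*, 2612.28623, 2026b.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In *NeurIPS*, 2019.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *ICML*, 2019.

X. Qi, Y. Zeng, T. Xie, P. Chen, R. Jia, P. Mittal, and P. Henderson. Fine-tuning aligned language models compromises safety, even when users do not intend to! In *ICLR*, 2024.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.

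M. Telgarsky. Deep learning theory lecture notes, 2021. URL https://mjt.cs.illinois.edu/dlt/.

## A Related Work

**Fine-Tuning Spillover.** The closest work is that of Awasthi et al., from which we take the framework, the hypotheses, and the argument for linear models. Their equation (15) also bounds the drift of the Jacobian against the sum of the residual norms. The two error terms in our Lemma 7 are one-step relatives of their Lemma 8 and of that equation. Our contribution is the rescaling under which one estimate serves both the samples and the population, and the comparison of the two outputs through $v_t$. These remove the remaining steps of their proof and give (6).

**Lazy Training.** The induction that alternates between contracting the residual and keeping the iterates in a ball is standard (Du et al., 2019). See Chizat et al. (2019) and Telgarsky (2021) for general smooth models. Our invariant (12) is a variant of the potential of Oymak and Soltanolkotabi (2019), which charges parameter movement to the decrease of the residual. We claim no novelty for this convergence argument.

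**Kernel Dynamics and Forgetting.** Following predictions outside the training set through the tangent kernel goes back to Jacot et al. (2018). Lee et al. (2019) and Arora et al. (2019, Lemma F.1) bound the effect of kernel perturbations on such predictions, by comparison with a separately trained linear model. Our $v_t$ uses the residuals of the non-linear run, so no second trajectory is needed. Doan et al. (2021) and Hidekel and Raviv (2026a) express forgetting in linearized models through a cross-task kernel. For gradient flow, Hidekel and Raviv (2026b, Proposition 1) write the changes on the old and new tasks as integrals of the same loss gradient against two time-varying kernels. The sum of Lemma 7 over the steps is a discrete counterpart of those identities, with the kernels frozen and the error bounded.
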